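# Optimal Algorithms for Estimating and Finding Directed Dense Subgraphs from a Uniform Edge Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform edge sampling is the simplest way to shrink a graph before searching it for dense subgraphs. For undirected $n$-vertex graphs, $\tilde O(n)$ sampled edges suffice. For directed graphs, a constant approximation takes about $n^{3/2}$, and recent algorithms therefore sample non-uniformly.

We determine how much a smaller uniform sample still reveals. Let $s$ be the sample size and $R=n^{3/2}/s$. We show that the best ratio for estimating the maximum directed density is $(1\pm o(1))\sqrt{(\ln R)/3}$, and that one of the two vertex sets can be found with the same guarantee. The best ratio for finding both sets is $\Theta(R^{1/4})$. For near-linear samples these ratios are $(1\pm o(1))\sqrt{(\ln n)/6}$ and $\tilde\Theta(n^{1/8})$, whereas the earlier approach loses $\tilde\Omega(n^{1/6})$. The algorithms run in polynomial time and the lower bounds are unconditional.

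Finally, we show that $O(n\log^2 n/\varepsilon^2)$ uniform edges determine the spectral norm of every directed graph within $1\pm\varepsilon$. This gives a single-pass algorithm with $\tilde O(n/\varepsilon^2)$ memory for the spectral norm of a nonnegative matrix under insertions and deletions.

## 1 Introduction

The density of a pair of vertex sets $(S,T)$ in a directed graph is the number of edges from $S$ to $T$ divided by $\sqrt{|S||T|}$. A *directed densest subgraph* is a pair of maximum density $\rho^*$. Kannan and Vinay [KV99] introduced this notion to study the Web graph, and showed that the spectral norm of the adjacency matrix approximates $\rho^*$ within $O(\log n)$. Charikar [Cha00] gave an exact polynomial-time algorithm.

For large graphs, it is attractive to keep only a uniformly random subset of the edges. In the undirected case, $\tilde O(n/\varepsilon^2)$ such edges give a $(1+\varepsilon)$-approximation [MTVV15, EHW16]. In the directed case, Esfandiari et al. [EHW16] use $\tilde O(n^{3/2}/\varepsilon^2)$. Mitrović and Pan [MP24] illustrate the difficulty by a star with $\Theta(n)$ leaves, placed next to cliques of size $n^{0.499}$. The star is the densest subgraph, but a near-linear sample keeps only about $n^{0.501}$ of its edges. Mitrović et al. [MPQR25] note that the approach of [EHW16] loses a factor $\tilde\Omega(n^{1/6})$ at this sample size.

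Later algorithms avoid the example by using more access to the graph. They resample from a randomized stream while peeling [MP24], keep degree counters [MPQR25], or remove low-degree vertices before sampling [MP26]. The last of these gives a single-pass $(1+\varepsilon)$-approximation for insertion-only streams. None of them applies when the sample is all that was recorded.

In the example, however, the sample is far from useless. It shows the center of the star, and the sampled degree of the center gives $\rho^*$ up to a factor $1+o(1)$. Only the leaves are missing. This suggests the question we study: *what can be learned about the directed densest subgraph of an arbitrary graph from a uniform edge sample alone?*

### 1.1 Our contributions

Let $s$ be the expected sample size, and let $R=n^{3/2}/s$.

**Result 1** (Theorems 4.3 and 5.3 summarized). *Let $n\ln^2 n\le s\le n^{3/2}/(\ln n)^{\omega(1)}$. The best ratio with which $\rho^*$ can be estimated from the sample is $(1\pm o(1))\sqrt{(\ln R)/3}$. A polynomial-time algorithm attains it, and also outputs one side of a pair that approximates $\rho^*$ within this ratio.*

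The ratio is already $O(\sqrt{\log n})$ with $O(n\log n)$ edges. Raising the sample size to $n^{1.49}$ improves it by only a constant factor. The second side of the pair is much harder to find.

**Result 2** (Theorems 6.1 and 6.2 summarized). *In the same range of $s$, the best ratio for outputting a pair $(S,T)$ from the sample is $\Theta(R^{1/4})$. It is attained in polynomial time.*

For the spectral relaxation of [KV99], there is essentially no loss.

**Result 3** (Theorem 7.1 and Corollary 7.2 summarized). *The spectral norm of any directed graph can be estimated within $1\pm\varepsilon$ from $O(n\log^2 n/\varepsilon^2)$ uniform edges. For any nonnegative matrix, it can be estimated in one pass over a stream of insertions and deletions with $\tilde O(n/\varepsilon^2)$ memory.*

For matrices with arbitrary signs, real linear sketches for the spectral norm need dimension $\Omega(n^2)$ [LW16]. The closest sampling results we know assume incoherence [KO17, BCN20], use probabilities that depend on the rows and columns [BKKS21], or give additive error [BDD+21].

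We use several known ideas. Counting pairs of sampled entries to estimate a second moment appears in [MPTW12]. It also appears in one-sided matrix completion [CLV23], where likewise only one side is recovered. The threshold scores in Section 4 are close to the edge-threshold condition of [MP26]. The lower bound in Result 1 uses moment matching [RRSS09, WY16]. Result 3 counts closed walks as in [KO17], after randomly splitting the sample in the spirit of [BCN20].

## 2 Preliminaries

**Notation.** Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ edges. We write $e_G(S,T)$ for the number of edges from $S$ to $T$, and $d_S(v)=e_G(S,\{v\})$. Let $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$. An event holds *whp* if its probability is $1-O(1/n)$.

**Directed densest subgraph.** For nonempty $S,T\subseteq V$, let
$$\rho(S,T)=\frac{e_G(S,T)}{\sqrt{|S||T|}},\qquad \rho(S)=\max_T\rho(S,T),\qquad \rho^*=\max_S\rho(S).$$
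An estimate has *ratio* $\alpha$ if it lies in $[\rho^*/\alpha,\rho^*]$. A pair has ratio $\alpha$ if its density does.

**Uniform samples.** A *$p$-sample* $H$ contains each edge of $G$ independently with probability $p$. Its *size* is $s=pm$. A *sampling algorithm* receives only $V$, $m$, $p$ and $H$. We write $D_S(v)=e_H(S,\{v\})$ and $\kappa=p\rho^*$. Since $\rho(V,V)=m/n$,
$$\kappa\ge s/n. \tag{1}$$

A $p$-sample can be *split* into $k$ independent $q$-samples, where $1-(1-q)^k=p$ and hence $q\ge p/k$. For each edge of $H$, draw $k$ independent Bernoulli$(q)$ bits conditioned on not all being zero, and put the edge in the indicated samples.

**Probability tools.** We use three standard inequalities.

**Theorem 2.1** (Chernoff bound). *Let $X$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. For $\varepsilon\in(0,1]$ and $x\ge0$, each of the events $X\ge(1+\varepsilon)\mu+x$ and $X\le(1-\varepsilon)\mu-x$ has probability at most $e^{-\varepsilon x}$.*

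This form follows from $\mathbb E e^{\pm\varepsilon X}\le\exp((\pm\varepsilon+\varepsilon^2)\mu)$.

**Theorem 2.2** (Janson [Jan90]). *Let $X$ count the members of a family of edge sets that are contained in $H$. Let $\bar\Delta=\sum\Pr[F\cup F'\subseteq H]$, summed over ordered pairs of intersecting members, including $F=F'$. Then $\Pr[X\le\mathbb EX-x]\le\exp(-x^2/(2\bar\Delta))$ for $x>0$.*

**Theorem 2.3** (Matrix Bernstein [Tro12]). *Let $Z$ have at most $n$ rows and columns, and independent mean-zero entries in $[-1,1]$. If the variances in every row and every column sum to at most $\nu$, then whp $\|Z\|=O(\sqrt{\nu\log n}+\log n)$.*

## 3 The Base Estimator

In this section the whole graph is known. We compare $\rho(S)^2$ with a capped second moment of the degrees $d_S(v)$. A sparse sample can estimate this moment even when it cannot estimate individual degrees. We start with a form of the usual linearization of the density.

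**Lemma 3.1.** *Let $|S|=r$ and $y\ge\rho(S)$. For every $t>0$,*
$$\sum_v(d_S(v)-t)_+\le\frac{y^2r}{4t},\qquad\text{and}\qquad e_G(S,V)\le\min\{y^2r,\;y\sqrt{rn}\}.$$

*Proof.* For $T=\{v:d_S(v)>t\}$, the sum equals $e_G(S,T)-t|T|\le y\sqrt{r|T|}-t|T|\le y^2r/(4t)$. The set $S$ has at most $e_G(S,V)$ out-neighbors, so $e_G(S,V)\le y\sqrt{r\,e_G(S,V)}$. Finally, $\rho(S,V)\le y$. ∎

For $b>0$, define the capped square
$$h_b(x)=2\int_0^b(x-t)_+\,dt=\begin{cases}x^2&0\le x\le b,\\ 2bx-b^2&x>b.\end{cases}$$

**Lemma 3.2.** *Let $|S|=r$, $y\ge\rho(S)$ and $y>0$. Then*
$$\sum_v h_b(d_S(v))\le y^2r\left(2+\frac13\ln_+\frac{b\sqrt n}{y}\right).$$

*Proof.* Let $t_0=\max\{1,y\sqrt{r/n}\}$ and $t_1=\min\{b,r\}$. Since $d_S(v)\le r$, the left side equals $2\int_0^{t_1}\sum_v(d_S(v)-t)_+\,dt$. By Lemma 3.1, the integrand is at most $e_G(S,V)\le y^2r/t_0$, and also at most $y^2r/(4t)$. Hence the left side is at most $y^2r\,(2+\frac12\ln_+(t_1/t_0))$.

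The ratio $t_1/t_0$ is at most $r$ and at most $b\sqrt n/(y\sqrt r)$. The geometric mean of these bounds, with weights $1/3$ and $2/3$, gives $t_1/t_0\le(b\sqrt n/y)^{2/3}$. ∎

## 4 $O(\sqrt{\log n})$ Approximation from a Uniform Sample

Fix $\varepsilon\in(0,1/10]$ and let
$$\xi=\left\lceil\frac{4\ln n}{\varepsilon}\right\rceil,\qquad B=\left\lceil\frac{2\xi}{\varepsilon^2}\right\rceil,\qquad \Gamma=3+\frac13\ln_+(B^2R).$$

We score a set $S$ in two ways. The *threshold scores* handle degrees that are large enough to be estimated one at a time:
$$\sigma_t(S)=4t\left(\frac1{|S|}\sum_v(D_S(v)-t-\xi)_+-\xi\right),\qquad t=1,\dots,n.$$
The *wedge score* handles the remaining degrees:
$$\sigma_0(S)=\frac1{|S|}\sum_vf(D_S(v))-3B\xi,\qquad\text{where } f(x)=px+2\sum_{j=1}^B(x-j)_+.$$

For integers $x\le B$ we have $f(x)=px+x(x-1)$, which is the unbiased estimator of $(p\,d_S(v))^2$. The cap at $B$ is necessary. Without it, the sampled in-neighbors of a vertex of very high in-degree would receive far too large a score.

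> **Algorithm 1** (One-Side)
>
> **Input:** a $p$-sample $H$ of size $s\ge nB$, and $\varepsilon$
> **Output:** an estimate of $\rho^*$ and one side of a dense pair
>
> 1. For $H$ and for its reverse, and for each $t\in\{0,\dots,n\}$, maximize $\sigma_t(S)$ over nonempty $S$.
> 2. Let $\sigma$ be the largest score found, and let $S$ attain it.
> 3. Return $\hat\rho=\frac1p\sqrt{\sigma_+/(e^{2\varepsilon}\Gamma)}$, the set $S$, and the orientation used.

A convex function of $D_S(v)$ is supermodular in $S$. So Line 1 maximizes ratios $F(S)/|S|$ with $F$ nonnegative and supermodular. This takes polynomial time by submodular minimization; see [CQT22].

We first show that no set scores too high.

**Lemma 4.1.** *Whp, the following hold for all nonempty $S$.*

*(i) Let $t\ge1$ and $T=\{v:D_S(v)>t+\xi\}$. If $\sigma_t(S)>0$, then $T\neq\emptyset$ and $\sigma_t(S)\le e^{2\varepsilon}p^2\rho(S,T)^2$.*

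*(ii) $\displaystyle\sigma_0(S)\le\frac{e^{2\varepsilon}p^2}{|S|}\sum_v\big(d_S(v)+h_{B/p}(d_S(v))\big)$.*

*Proof.* (i) By Theorem 2.1, the inequality
$$e_H(S,T)\le(1+\varepsilon)p\,e_G(S,T)+\xi(|S|+|T|)$$
fails for a fixed pair with probability at most $n^{-4(|S|+|T|)}$. So whp it holds for all pairs. A positive score forces the stated $T$ to be nonempty, and then
$$\sigma_t(S)\le\frac{4t}{|S|}\big((1+\varepsilon)p\,e_G(S,T)-t|T|\big)\le(1+\varepsilon)^2p^2\rho(S,T)^2.$$

(ii) Let $\theta=\varepsilon/(3B)$ and $g(x)=e^{\theta f(x)}$. The increments $f(x+1)-f(x)=p+2\min\{x,B\}$ are nondecreasing and at most $3B$. Hence $g$ is convex on the nonnegative integers, and
$$g(x+1)\le e^\varepsilon g(x),\qquad g(x+1)-g(x)\le\theta e^\varepsilon\big(p+2\min\{x,B\}\big)g(x).$$

Let $Z$ be Poisson with mean $\mu$, and let $M(\mu)=\mathbb Eg(Z)$. We have $M'(\mu)=\mathbb E[g(Z+1)-g(Z)]$ and $\mathbb E[Zg(Z)]=\mu\,\mathbb Eg(Z+1)\le e^\varepsilon\mu M(\mu)$. Therefore
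$$M'(\mu)\le\theta e^{2\varepsilon}\big(p+2\min\{\mu,B\}\big)M(\mu).$$
Integrating from $M(0)=1$ gives $\ln M(\mu)\le\theta e^{2\varepsilon}(p\mu+h_B(\mu))$.

A convex $\phi$ satisfies $\phi(z)\ge\phi(0)+z(\phi(1)-\phi(0))$ for all integers $z\ge 0$. So replacing a Bernoulli$(p)$ summand by a Poisson$(p)$ summand cannot decrease the expectation of a convex function of a sum. It follows that $\mathbb Eg(D_S(v))\le M(p\,d_S(v))$.

The variables $D_S(v)$ are independent over $v$, and $h_B(pd)=p^2h_{B/p}(d)$. By Markov's inequality applied to $\prod_vg(D_S(v))$, claim (ii) fails for a fixed $S$ with probability at most $e^{-3\theta B\xi|S|}\le n^{-4|S|}$. A union bound finishes the proof. ∎

Next, the smaller side of a densest subgraph scores high.

**Lemma 4.2.** *Let $s\ge nB$, and let $(S^*,T^*)$ be a densest subgraph with $|S^*|\le|T^*|$. Whp, $\sigma_t(S^*)\ge(1-8\varepsilon)\kappa^2$ for some $t\in\{0,\dots,n\}$.*

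*Proof.* Let $r=|S^*|$, $m^*=e_G(S^*,T^*)$ and $a=m^*/|T^*|$. Then $a\le\rho^*$ and $am^*/r=(\rho^*)^2$. By (1), $\kappa\ge B\ge2\xi/\varepsilon^2$.

*Case $pa\ge\xi/\varepsilon$.* Whp, $e_H(S^*,T^*)\ge(1-\varepsilon)pm^*-\xi\ge(1-2\varepsilon)pm^*$. Take $t=\lfloor pa/2\rfloor\ge(1-\varepsilon)pa/2$. Then $(t+\xi)|T^*|\le(\frac12+\varepsilon)pm^*$. Summing only over $T^*$,
$$\sigma_t(S^*)\ge\frac{4t}r\Big(\frac12-3\varepsilon\Big)pm^*-4t\xi\ge(1-7\varepsilon)\kappa^2-2\kappa\xi\ge(1-8\varepsilon)\kappa^2.$$

*Case $pa<\xi/\varepsilon$.* For each $v\in T^*$, mark $d'_v=\min\{d_{S^*}(v),\lceil a/\varepsilon\rceil\}$ of its edges from $S^*$. By Lemma 3.1 with $t=a/\varepsilon$, at most $\varepsilon m^*/4$ of the $m^*$ edges stay unmarked. Cauchy–Schwarz then gives
$$\sum_{v\in T^*}(d'_v)^2\ge(1-\varepsilon/2)(\rho^*)^2r.$$

We have $pd'_v\le B/2+1$, so whp no vertex has more than $B$ marked in-edges in $H$. Let $N_1$ count the marked edges in $H$, and let $N_2$ count the unordered pairs of them with a common head. Since $f$ is nonnegative and nondecreasing, whp $\sum_vf(D_{S^*}(v))\ge pN_1+2N_2$. The right side has mean $p^2\sum_v(d'_v)^2$.

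Whp, $N_1\ge(1-\varepsilon)\mathbb EN_1-\xi$. For $N_2$, we have $\bar\Delta\le(1+2p\max_vd'_v)\,\mathbb EN_2\le2B\,\mathbb EN_2$. Apply Theorem 2.2 with $x=\varepsilon\mathbb EN_2+B\xi$, so that $x^2\ge4\varepsilon B\xi\,\mathbb EN_2$. It gives $N_2\ge(1-\varepsilon)\mathbb EN_2-B\xi$, except with probability $n^{-4}$. Altogether,
$$\sigma_0(S^*)\ge(1-2\varepsilon)\kappa^2-6B\xi\ge(1-8\varepsilon)\kappa^2.\qquad∎$$

**Theorem 4.3.** *Let $s\ge nB$, where $B=O(\log n/\varepsilon^3)$. Whp, in the orientation it returns, Algorithm 1 satisfies*
$$\frac{\rho^*}{(1+O(\varepsilon))\sqrt\Gamma}\le\hat\rho\le\rho(S)\le\rho^*.$$

*Proof.* Lemma 4.2 applies to $G$ or to its reverse, so $\sigma\ge(1-8\varepsilon)\kappa^2\ge\kappa^2/5$. This gives the first inequality.

Let $y=\max\{\rho(S),\rho^*/B\}$. By (1), $(B/p)\sqrt n/y\le B^2R$. Lemmas 4.1, 3.1 and 3.2 then give $\sigma\le e^{2\varepsilon}p^2y^2\Gamma$, whichever score attains $\sigma$. If $y=\rho^*/B$, then $\Gamma\le B$ implies $\sigma\le e^{2\varepsilon}\kappa^2/B<\kappa^2/5$, a contradiction. Hence $y=\rho(S)$, and so $\hat\rho\le\rho(S)$. ∎

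Taking $\varepsilon=(\ln n)^{-1/4}$ gives the upper bound in Result 1.

## 5 A Matching Lower Bound

We now show that the loss in Lemma 3.2 is unavoidable, including the constant $1/3$. We build two random graphs. In the first, the second moment of the degrees is spread evenly over many scales. In the second, it is concentrated at one scale, which makes the graph denser. A small correction makes their samples indistinguishable.

### 5.1 The construction

Let $\ell=\ln n$, and assume $\ell^{18}\le R\le\sqrt n$. Set
$$r=\lceil R^{2/3}\rceil,\quad \rho_0=\sqrt{n/r},\quad k=\lceil\ell\rceil,\quad t_0=\ell^3,\quad t_1=r/\ell^8,\quad t_2=r/\ell^2,\quad \Lambda=\ln(t_1/t_0).$$
For large $n$, we have $\Lambda\ge1$ and $t_2\le n^{1/3}/2\le\rho_0$.

Let $\omega$ be the measure $\frac n{2t^2}\,dt$ on $[t_0,t_1]$. Its mass is $w\le n/(2t_0)$. Its mean $\tau\in[t_0,t_1]$ satisfies $w\tau=n\Lambda/2$. Let $\delta_\tau$ be the unit point mass at $\tau$.

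**Lemma 5.1.** *There are nonnegative measures $\zeta_0,\zeta_1$ on $I=[t_0,t_2]$, each of mass $O(n/(\ell^2t_2))$, such that $\omega_0=\omega+\zeta_0$ and $\omega_1=w\delta_\tau+\zeta_1$ have the same moments of orders $0,\dots,k-1$.*

*Proof.* For a polynomial $P$ of degree less than $k$, let $L(P)=\int P\,d\omega-wP(\tau)$. The Markov brothers' inequality states that $\max_I|P'|\le(2k^2/|I|)\max_I|P|$, and here $|I|\ge t_2/2$. Expand $P$ around $\tau$. The linear term integrates to zero, so
$$|L(P)|\le\frac12\max_I|P''|\int(t-\tau)^2d\omega\le\frac12\cdot\frac{16k^4}{t_2^2}\cdot\frac{nt_1}2\,\max_I|P|=O\Big(\frac n{\ell^2t_2}\Big)\max_I|P|.$$
By the Hahn–Banach and Riesz theorems, $L$ is integration against a signed measure $\zeta_1-\zeta_0$ on $I$ of total variation $O(n/(\ell^2t_2))$. ∎

Partition $V$ into $X$, $Y$ and $W$, with $|X|=r$ and $|Y|=\lfloor n/2\rfloor$. Fix a digraph $K$ on $W$ in which all in-degrees and out-degrees equal $\lfloor\rho_0/\ell\rfloor$. Let
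$$m=\lfloor|E(K)|/2\rfloor=\Theta(n\rho_0/\ell),\qquad p=s/m=\Theta(\ell/r).$$
In particular, $pt_2\le1/2$. For $i\in\{0,1\}$, generate $G_i$ as follows.

- Each $v\in Y$ independently draws a *type* $t_v$. Its law on $I$ is $\omega_i(dt)/(t|Y|)$, which has mass $o(1)$. Otherwise $t_v=0$.
- Each edge $(u,v)\in X\times Y$ is included independently with probability $t_v/r$. Let $M$ be the number of these edges.
- A uniformly random set of $(m-M)_+$ edges of $K$ is added.

By Lemma 5.1, the two type distributions have the same moments of orders $0,\dots,k$. So $\mathbb EM\le n$ is the same in both graphs, and $\operatorname{Var}M\le\int(1+t)\,d\omega_i=O(n\ell)$. With probability $1-o(1)$ we have $M\le m/2$, and then $G_i$ has exactly $m$ edges.

### 5.2 Analysis

**Lemma 5.2.** *With probability $1-o(1)$,*
$$\rho^*(G_0)\le(1+o(1))\rho_0\qquad\text{and}\qquad\rho^*(G_1)\ge(1-o(1))\rho_0\sqrt{\Lambda/2}.$$

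*Proof.* In $G_1$, let $T$ be the set of vertices whose type came from $w\delta_\tau$. Its expected size is $w/\tau=n\Lambda/(2\tau^2)\ge n^{1/3}$. By Theorem 2.1, $|T|\sim w/\tau$ and $e_{G_1}(X,T)\sim w$. Thus $\rho(X,T)\sim\sqrt{w\tau/r}=\rho_0\sqrt{\Lambda/2}$.

In $G_0$, the edges of $K$ add at most $\rho_0/\ell$ to any density. Condition on the types, and write the $X\times Y$ adjacency matrix as its mean plus a matrix $Z$. Then
$$\rho^*(G_0)\le\frac{\rho_0}\ell+\|Z\|+\max_{\emptyset\ne T\subseteq Y}\frac{\sum_{v\in T}t_v}{\sqrt{r|T|}}. \tag{2}$$

The variances in a column of $Z$ sum to at most $t_2$. Those in a row sum to at most $\sum_vt_v/r$, which has mean $O(\rho_0^2/\ell^3)$. So with probability $1-o(1)$ all these sums are at most $\rho_0^2/\ell^2$, and Theorem 2.3 gives $\|Z\|=o(\rho_0)$.

The squares of the types drawn from $\zeta_0$ have expected sum $\int t\,d\zeta_0=O(n/\ell^2)$. By Markov's inequality and Cauchy–Schwarz, these types contribute $o(\rho_0)$ to (2) with probability $1-o(1)$.

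It remains to handle the types drawn from $\omega$. We claim that whp, for every $j$, the $j$-th largest of them is at most $(1+1/\ell)\sqrt{n/(4j)}$. This is immediate if $j\le n/(4t_1^2)$. Otherwise $j\ge n^{1/3}$. The expected number of these types above a value $t$ is at most $n/(4t^2)$, which equals $j/(1+1/\ell)^2$ at the claimed bound. By Theorem 2.1, the claim fails for $j$ with probability at most $e^{-j/(2\ell^2)}$, and a union bound proves it.

Since $\sum_{j\le J}1/(2\sqrt j)\le\sqrt J$, these types contribute at most $(1+1/\ell)\rho_0$ to (2). ∎

**Theorem 5.3.** *Let $n\le s\le n^{3/2}/\ln^{18}n$. Suppose a sampling algorithm estimates $\rho^*$ with ratio $\alpha$ from a sample of size $s$, with probability at least $2/3$ on every graph. Then*
$$\alpha\ge(1-o(1))\sqrt{\tfrac13\ln R-6\ln\ln n}.$$

*Proof.* We have $\Lambda/2\ge\frac13\ln R-6\ln\ell$. By Lemma 5.2, it suffices to show that the $p$-samples of $G_0$ and $G_1$ are at total variation distance $o(1)$.

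Given the edges from $X$ to $Y$, the sample inside $K$ is a uniformly random subset whose size is $\mathrm{Bin}((m-M)_+,p)$. By unimodality, the distance between $\mathrm{Bin}(j,p)$ and $\mathrm{Bin}(j+1,p)$ is
$$p\max_x\Pr[\mathrm{Bin}(j,p)=x]=O\big(\sqrt{p/j}\big).$$
So replacing $M$ by $\lfloor\mathbb EM\rfloor$ changes the law of the whole sample by at most $\Pr[M>m/2]+O(\sqrt{n\ell p/m})=o(1)$. After this change, the sample inside $K$ is independent of the rest and has the same law for both $i$.

The sampled in-neighborhoods of the vertices of $Y$ are independent. Let $\theta=pt_v/r$. The sampled in-neighborhood of $v$ equals $Q\subseteq X$ with probability
$$\mathbb E\big[\theta^{|Q|}(1-\theta)^{r-|Q|}\big]=\sum_{Q\subseteq J\subseteq X}(-1)^{|J|-|Q|}\,\mathbb E\theta^{|J|}.$$
The terms with $|J|\le k$ agree in the two graphs. So the $\ell_1$ distance for one vertex is at most
$$\sum_{j>k}\binom rj2^j\Big(\frac{pt_2}r\Big)^j\le\sum_{j>k}\frac1{j!}\le\frac1{k!}.$$
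Summing over $Y$ gives at most $n/k!=o(1)$. ∎

## 6 Finding Both Sides

### 6.1 The algorithm

Given the set $S$ from Algorithm 1, a natural choice for $T$ is the set of sampled out-neighbors of $S$. If this choice is poor, then either $S$ sends many edges or the sampling rate is low. In the first case $(S,V)$ is dense, and in the second $(V,V)$ is. Balancing these three pairs gives the exponent $1/4$.

**Theorem 6.1.** *Let $s\ge Cn\ln^{3/2}n$ for a large enough constant $C$. There is a polynomial-time sampling algorithm that whp outputs a pair with ratio $O(R^{1/4}+\log^{3/2}n)$.*

*Proof.* **Algorithm description.** Split the sample into three independent samples $H_1,H_2,H_3$. Below, $p$ denotes their common rate, which changes $s$ and $R$ by a factor of at most 3.

Run Algorithm 1 on $H_1$ with $\varepsilon=1/10$, and adopt the orientation it returns. If a threshold score won, output $(S,T)$ with $T$ as in Lemma 4.1(i). Otherwise, let $T_j=\{v:e_{H_2}(S,\{v\})\ge j\}$. Among the pairs
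$$(V,V),\qquad(S,V),\qquad(S,T_1),\qquad(S,T_2)$$
with nonempty sides, output the one that is densest in $H_3$.

**Algorithm analysis.** All statements below hold whp. The winning score is at least $\kappa^2/5$. If it is a threshold score, Lemma 4.1(i) gives ratio $O(1)$. So assume it is the wedge score.

By Theorem 2.1, a candidate of density $\rho$ has density $(1\pm\varepsilon)p\rho\pm\xi$ in $H_3$. Since $p\rho(V,V)\ge B\ge200\xi$, the output is within a factor 2 of the best candidate. It remains to show that some candidate is good.

Let $r=|S|$ and $d_v=d_S(v)$. For integers $d\ge0$ and $b\ge1$, we have $d+h_b(d)\le3d\min\{d,b\}$. So Lemma 4.1(ii) gives
$$\sum_vpd_v\min\{pd_v,B\}\ge\kappa^2r/20. \tag{3}$$
Call $v$ *light* if $pd_v\le1$, and *heavy* otherwise. By (1) and the choice of $C$, we have $\kappa^2\ge1600B^2\xi$.

*Light vertices contribute at least half of (3).* A light $v$ lies in $T_1$ with probability at least $pd_v/2$. Hence $\sum_{v\text{ light}}pd_v\mathbf 1[v\in T_1]$ has mean at least $\kappa^2r/80$, and Theorem 2.1 gives $e_G(S,T_1)=\Omega(\kappa^2r/p)$. Also $p\,e_G(S,V)\ge\kappa^2r/40\ge\xi$, so $|T_1|\le3p\,e_G(S,V)$. Therefore
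$$\rho(V,V)\,\rho(S,V)\,\rho(S,T_1)^2=\Omega\left(\frac mn\cdot\frac{e_G(S,V)}{\sqrt{rn}}\cdot\frac{p(\rho^*)^4r}{e_G(S,V)}\right)=\Omega\left(\frac{(\rho^*)^4}R\right).$$
One of these three pairs has density $\Omega(\rho^*/R^{1/4})$.

*Heavy vertices contribute at least half of (3).* Then $\sum_{v\text{ heavy}}pd_v\ge\kappa^2r/(40B)$. The edges from $S$ to a heavy vertex can be divided into two groups of at least $d_v/3$ edges each. Each group meets $H_2$ with probability at least $1/4$, so $\Pr[v\in T_2]\ge1/16$.

All vertices with $pd_v>B$ lie in $T_2$. For the other heavy vertices, apply Theorem 2.1 to the variables $(pd_v/B)\mathbf 1[v\in T_2]$. Together these give
$$p\,e_G(S,T_2)\ge\frac{\kappa^2r}{800B}-B\xi\ge\frac{\kappa^2r}{1600B}.$$
By Lemma 3.2 with $y=\rho^*$,
$$\mathbb E|T_2|\le\sum_v\min\{1,(pd_v)^2\}\le p^2\sum_vh_{B/p}(d_v)\le\kappa^2r\Gamma.$$
So $|T_2|=O(\kappa^2r\Gamma)$, and $\rho(S,T_2)=\Omega(\rho^*/(B\sqrt\Gamma))=\Omega(\rho^*/\log^{3/2}n)$. ∎

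### 6.2 The lower bound

We take the example of [MP24] and hide the leaves of the star among isolated vertices.

**Theorem 6.2.** *Let $n\le s\le n^{3/2}$. Suppose a sampling algorithm outputs a pair with ratio $\alpha$ from a sample of size $s$, with probability at least $2/3$ on every graph. Then $\alpha=\Omega(R^{1/4})$.*

*Proof.* Let $\beta=R^{1/4}$, which we may assume exceeds a large constant. Fix a set $U$ of $\lfloor n/2\rfloor$ vertices and a center outside $U$. The center points to a uniformly random set $L\subseteq U$ of size $\lfloor n/(4\beta^2)\rfloor$. On the remaining vertices outside $U$, place a fixed $d$-regular digraph with $d=\lceil\sqrt n/\beta^2\rceil$. Then
$$m=\Theta(nd),\qquad p=\Theta(1/\beta^2),\qquad \rho^*\ge\sqrt{|L|}=\Omega(\sqrt n/\beta).$$

Let $L_0$ be the set of sampled leaves. Any output satisfies
$$\rho(S,T)\le d+\sqrt{|L_0|}+\frac{|T\cap(L\setminus L_0)|}{\sqrt{|T|}}.$$
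Given the sample, each vertex of $U\setminus L_0$ lies in $L$ with probability at most $|L|/|U|$. Hence
$$\mathbb E\rho(S,T)\le d+\sqrt{p|L|}+\sqrt n\,|L|/|U|=O(\sqrt n/\beta^2).$$
Markov's inequality gives $\alpha=\Omega(\beta)$. ∎

## 7 $(1+\varepsilon)$ Approximation of the Spectral Norm

Let $A$ be the adjacency matrix of $G$. The Schatten norm $\|A\|_k$ is the $\ell_k$ norm of its singular values. Rescaling the sample does not preserve the spectral norm $\|A\|$: on a large star, it inflates the norm by a factor $1/\sqrt p$. The cause is walks that reuse a sampled edge. We avoid this by using an independent sample for each step of the walk.

**Theorem 7.1.** *Let $\varepsilon\in(0,1]$, let $k$ be even, and let $s\ge100n\max\{k^2,\varepsilon^{-2}\}$. A polynomial-time sampling algorithm estimates $\|A\|_k$ within $1\pm\varepsilon$ with probability at least $7/8$. For $\|A\|$, a sample of size $O(n\log^2n/\varepsilon^2)$ suffices.*

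*Proof.* **Algorithm description.** Split the sample into $k$ independent $q$-samples. Let $Y_1,\dots,Y_k$ be their adjacency matrices divided by $q$. Output $Z^{1/k}$, where
$$Z=\operatorname{tr}\big(Y_1Y_2^\top Y_3Y_4^\top\cdots Y_{k-1}Y_k^\top\big).$$

**Algorithm analysis.** Let $\lambda=\|A\|_k\ge m/n$. By independence, $\mathbb EZ=\operatorname{tr}((AA^\top)^{k/2})=\lambda^k$.

Let $Q=\mathbb E[Y_1\otimes Y_1]$. Since $(\operatorname{tr}M)^2=\operatorname{tr}(M\otimes M)$, independence also gives
$$\mathbb EZ^2=\operatorname{tr}\big((QQ^\top)^{k/2}\big)=\|Q\|_k^k.$$
The entries of $Y_1$ are independent, so $Q=A\otimes A+N$, where the only nonzero entries of $N$ are
$$N_{(u,u),(v,v)}=\operatorname{Var}\big((Y_1)_{uv}\big)=\frac{1-q}qA_{uv}.$$
Thus $N$ is a multiple of $A$ padded with zeros, and $\|Q\|_k\le\lambda^2+\lambda/q$. Since $q\lambda\ge s/(kn)$,
$$\frac{\operatorname{Var}Z}{\lambda^{2k}}\le\Big(1+\frac1{q\lambda}\Big)^k-1\le e^{k^2n/s}-1\le\frac{2k^2n}s.$$

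By Chebyshev's inequality, with probability at least $7/8$ we have $|Z/\lambda^k-1|\le4k\sqrt{n/s}\le1/2$. In that case $|Z^{1/k}/\lambda-1|\le8\sqrt{n/s}\le\varepsilon$.

Finally, $\|A\|\le\|A\|_k\le n^{1/k}\|A\|$. So for the spectral norm, use accuracy $\varepsilon/3$ and the least even $k\ge3\ln n/\varepsilon$. ∎

**Corollary 7.2.** *Let an $n\times n$ integer matrix with polynomially bounded entries be given by a stream of increments and decrements, and suppose the final matrix $A$ is nonnegative. In one pass, with probability at least $2/3$, one can estimate $\|A\|$ within $1\pm\varepsilon$ using $\tilde O(n/\varepsilon^2)$ bits. For $\|A\|_k$ with $k$ even, $\tilde O(n(k^2+\varepsilon^{-2}))$ bits suffice.*

*Proof.* Choose $s$ as in Theorem 7.1. If $s>n^2$, store the matrix. Otherwise, maintain $m=\sum_{u,v}A_{uv}$ and $2s$ independent $\ell_1$-samplers [JW18]. For any constant $c$, such a sampler uses $\operatorname{polylog}n$ bits and returns $(u,v)$ with probability $A_{uv}/m$, up to total variation error $n^{-c}$.

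For each $i\le k$, draw a Poisson$(s/k)$ number of fresh samples. Whp the $2s$ samplers suffice. With exact samplers, the resulting counts are independent Poisson$(qA_{uv})$ variables, where $q=s/(km)$. The proof of Theorem 7.1 then applies, with $A_{uv}/q$ as the entries of $N$. ∎

The factor $n$ in the sample sizes of Theorems 4.3 and 7.1 is necessary. Take a perfect matching, and move the tails of $\lfloor\alpha^2\rfloor+1$ of its edges to a single vertex. This raises both $\rho^*$ and $\|A\|$ from 1 to more than $\alpha$. The sample is unchanged unless it contains one of those edges. So ratio $\alpha$ requires $s=\Omega(n/\alpha^2)$.

## 8 Conclusion and Future Work

A near-linear uniform sample determines the spectral norm within $1\pm\varepsilon$, the maximum directed density within $(1+o(1))\sqrt{(\ln n)/6}$, and a dense pair within $\tilde\Theta(n^{1/8})$. The last two ratios are optimal. These results are asymptotic, and we have not evaluated the algorithms empirically.

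We leave three questions open. (1) What is the best ratio when $R$ is polylogarithmic, where the $\log\log n$ terms in Theorems 4.3 and 5.3 matter? (2) Can the ratio of Algorithm 1 be attained in near-linear time? (3) Do $O(n\log n/\varepsilon^2)$ edges suffice for the spectral norm?
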